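# A Short Proof of the Regret Bound for Robust Gaussian Process Phased Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian process (GP) bandit optimization when an adversary with total budget $C$ corrupts the rewards. Bogunovic, Li, Krause and Scarlett showed that their algorithm, Robust GP Phased Elimination (RGP-PE), has regret $O^*(\beta\sqrt{T\gamma_T}+C\gamma_T^{3/2})$, where $T$ is the horizon, $\gamma_T$ is the maximum information gain, and $\beta$ is the uncorrupted confidence parameter. We give a short, self-contained proof for the same algorithm and parameters. It rests on two elementary facts about repeated actions: they receive equal weights in the posterior mean, and they change the kernel determinant by an explicit factor. No feature expansion, comparison of variances between switches, or elliptical potential lemma is needed. The proof also shows that reducing one coefficient in the algorithm improves the corruption term to $O(C\gamma_T\log T)$.

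## 1 Introduction

GP bandits model the optimization of an unknown function from noisy evaluations, with smoothness expressed through a reproducing kernel Hilbert space (RKHS) (Srinivas et al., 2010). When an adversary can also alter the evaluations, one would like its budget $C$ to enter the regret additively. In the first guarantee for this setting, $C$ multiplied $\sqrt{T\gamma_T}$ (Bogunovic et al., 2020). Bogunovic et al. (2022), henceforth BLKS, obtained an additive guarantee with RGP-PE.

Their analysis works in a possibly infinite-dimensional feature space. It controls the effect of corruption by a long operator calculation. It controls the posterior variance by showing that stale variances are comparable to current ones, first in finite dimensions and then in the limit, and by summing the current ones.

In this paper, we show that both arguments can be replaced by a few lines, because the algorithm plays each of its actions many times.

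**Related work.** The closest work is BLKS, to whom the algorithm and the main theorem are due. We know of no other proof of their theorem. We keep their count of switches by determinant growth, which goes back to Abbasi-Yadkori et al. (2011), and the usual elimination argument (e.g., Lattimore et al., 2020).

Our other ingredients also have precedents. The description of the posterior variance as a least squared error is classical (see Kanagawa et al., 2018). Vakili et al. (2021, Proposition 1) used its noise component to control stochastic errors, and we apply it to adversarial ones. Calandriello et al. (2022) repeat a single action for a time inversely proportional to its variance, and recall that merging replicates leaves the posterior unchanged. Arguments that count large variances, instead of summing them, appear in Flynn and Reeb (2024) and Iwazaki and Takeno (2025).

Bounding the effect of corruption by $C$ times the largest influence of one observation is familiar in linear bandits; see He et al. (2022, Section 3.1). There, a corruption term of order $Cd$ in dimension $d$ is attained by weighted regression (He et al., 2022) and by randomized elimination with an optimal design (Liu et al., 2024). Ye et al. (2023) extend weighted regression to general function classes. These results concern other algorithms and do not give the theorem of BLKS.

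**Contributions.**

- We prove the main theorem of BLKS, with explicit constants, from two matrix identities and two short lemmas. The full proof is in Appendices A–D and invokes no result from the bandit literature.
- We show that the confidence intervals of RGP-PE are wider than necessary. Narrowing them replaces $C\gamma_T^{3/2}$ by $C\gamma_T$, with no further argument.

## 2 Problem Setting and Preliminaries

Let $\mathcal X$ be a finite set or a compact subset of $\mathbb R^d$. Let $k$ be a continuous positive semidefinite kernel on $\mathcal X$ with $\kappa:=\max_x k(x,x)\in(0,1]$. The reward function $f$ has RKHS norm $\|f\|_k\le B$, so $|f|\le B\sqrt\kappa\le B$.

In round $t$, the learner plays $x_t$, which generates $y_t=f(x_t)+\epsilon_t$ with independent $\sigma_\epsilon$-sub-Gaussian noise. An adversary who knows $f$ and has seen $x_t$ then picks $c_t$, and the learner sees only $\widetilde y_t=y_t+c_t$. The corruptions satisfy $\sum_{t\le T}|c_t|\le C$, where $C$ is known. With $x^*$ a maximizer of $f$, the regret is

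$$R_T=\sum_{t=1}^T\big(f(x^*)-f(x_t)\big).$$

### 2.1 Gaussian Process Model under Corruptions

Fix $\lambda>0$. For a list $A=(x_1,\dots,x_n)$ of actions, possibly with repetitions, let $K_A=[k(x_i,x_j)]_{i,j}$ and $k_A(x)=[k(x_i,x)]_i$. Define the weights, posterior variance and determinant by

$$w_A(x)=(K_A+\lambda I)^{-1}k_A(x),\qquad \sigma_A^2(x)=k(x,x)-k_A(x)^\top w_A(x),\qquad D_A=\det(I+\lambda^{-1}K_A).$$

For the empty list, $\sigma_\emptyset^2(x)=k(x,x)$ and $D_\emptyset=1$. The maximum information gain is $\gamma_T=\max_{|A|=T}\frac12\ln D_A$.

The uncorrupted posterior mean is $\mu_A(x)=\sum_i w_A(x)_i\,y_i$. The estimator of BLKS is $\widetilde\mu_A(x)=\sum_i w_A(x)_i\,\bar y_i$, where $\bar y_i$ is the average of $\widetilde y_j$ over all $j$ with $x_j=x_i$.

## 3 Robust GP Phased Elimination

### 3.1 Algorithm and Confidence Bounds

We restate the algorithm of BLKS in this notation.

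> **Algorithm 1 (RGP-PE).** The parameters are $\eta>1$ and $\psi>0$. Set $\mathcal X_0=\mathcal X$. For epochs $h=0,1,\dots$, let $l_h=2^{h+1}$ and do the following, stopping as soon as $T$ rounds have been played.
>
> 1. **Select.** Start with empty lists $A$ and $A'$. Repeat $l_h$ times:
>    - Append to $A$ a maximizer of $\sigma_{A'}$ over $\mathcal X_h$, using the same maximizer while $A'$ is unchanged.
>    - If $D_A>\eta D_{A'}$, then *switch*, that is, set $A'\leftarrow A$.
> 2. **Play.** Play each action that occurs $n\ge1$ times in $A$ exactly $\max\{n,\lceil\psi l_h\rceil\}$ times, in any order. Let $u_h\ge l_h$ be the total prescribed number of plays.
> 3. **Eliminate.** Compute $\widetilde\mu^{(h)}$ and $\sigma^{(h)}$ from these plays alone. Set
> $$\rho_h=\frac{C\sqrt{u_h}}{\lambda\psi l_h},\qquad U_h=\widetilde\mu^{(h)}+(\beta_h+\rho_h)\sigma^{(h)},\qquad L_h=\widetilde\mu^{(h)}-(\beta_h+\rho_h)\sigma^{(h)},$$
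> $$\mathcal X_{h+1}=\Big\{x\in\mathcal X_h:\ U_h(x)\ge\max_{x'\in\mathcal X_h}L_h(x')\Big\}.$$

The pseudocode of BLKS writes the initial standard deviation as $1$, which is its value when $k(x,x)\equiv1$. For other kernels we read it as the prior value $\sqrt{k(x,x)}$, as their analysis does. This reading is needed: with $\mathcal X=\{0,1\}$, $k(x,x')=xx'$ and $f(x)=x$, a constant initial value would allow the action $0$ to be selected forever.

The parameters $\beta_h$ are those of the following hypothesis of BLKS, in which $\mu^{(h)}$ is the uncorrupted posterior mean from the plays of epoch $h$.

**Assumption 1 (Regular confidence bounds).** *The sequence $\beta_h=\beta_h(\delta)\ge0$ is non-decreasing. With probability at least $1-\delta$, we have $|\mu^{(h)}(x)-f(x)|\le\beta_h\sigma^{(h)}(x)$ for all $h$ and all $x\in\mathcal X$.*

The passage to corrupted observations is deterministic.

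**Lemma 2 (Corrupted confidence bounds).** *If every action in a list $A$ of plays occurs at least $r>0$ times, then for all $x\in\mathcal X$,*

$$|\widetilde\mu_A(x)-\mu_A(x)|\le\frac{C}{\sqrt{\lambda r}}\,\sigma_A(x).$$

Intuitively, the squared weights sum to at most $\sigma_A^2(x)/\lambda$, and each weight appears at least $r$ times in that sum. Hence no single observation has much influence.

**Main result.** As in BLKS, we regard $B$, $\lambda$ and $\eta$ as fixed, and $O^*(\cdot)$ suppresses constants and dimension-independent logarithmic factors. Write

$$\bar H=\lfloor\log_2T\rfloor,\qquad a=1+\lambda(\eta-1),\qquad M=\eta^{\max\{1,\lambda\}}.$$

**Theorem 3 (Main result of BLKS).** *Under Assumption 1, for any $C\ge0$, $\lambda>0$ and $\eta>1$, Algorithm 1 with $\psi=\frac{\ln\eta}{2\gamma_T}$ satisfies, with probability at least $1-\delta$,*

$$R_T=O^*\big(\beta_{\bar H}\sqrt{T\gamma_T}+C\gamma_T^{3/2}\big).$$

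*Explicitly, if $\psi\le\min\{1,1/\lambda\}$, then*

$$R_T\le12B+192\sqrt{\frac{a\gamma_T}{\ln\eta}}\left(\beta_{\bar H}\sqrt T+\frac{C\gamma_T\log_2T}{\lambda\ln\eta}\right).\tag{1}$$

*Otherwise, $T$ is less than the constant $\lambda M/\kappa$, and $R_T\le2B\sqrt{2\lambda MT\gamma_T}$.*

The second case concerns only bounded horizons. Its explicit bound shows that the hidden constants are also uniform over kernels when $\beta_{\bar H}\ge B$, as holds for every choice of $\beta_h$ in BLKS.

### 3.2 Applications to Specific Confidence Bounds

The coefficient $\rho_h$ exceeds what Lemma 2 requires by a factor of order $\sqrt{\gamma_T}$. Removing this slack gives a better bound.

**Corollary 4.** *Run Algorithm 1 with $\psi$ as in Theorem 3, but with $\rho_h=C/\sqrt{\lambda\psi l_h}$. Under Assumption 1, with probability at least $1-\delta$,*

$$R_T=O^*\big(\beta_{\bar H}\sqrt{T\gamma_T}+C\gamma_T\big).$$

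Both results accept any $\beta_h$ satisfying Assumption 1. For finite domains, BLKS derive from Vakili et al. (2021) a choice that contributes only logarithmic factors, so that the first term is $O^*(\sqrt{T\gamma_T})$. For the linear kernel, $\gamma_T=O(d\log T)$, and the second term in Corollary 4 matches the $\Omega(Cd)$ lower bound of Bogunovic et al. (2021) up to logarithmic factors.

### 3.3 Comparisons to the Existing Proof

Table 1 lists the steps that change. The switch count, the bound on epoch lengths and the final summation are essentially those of BLKS.

| Step | BLKS | This paper |
|---|---|---|
| Representation of the posterior | Mercer expansion and operator identities | A quadratic in finitely many variables |
| Effect of corruption | Feature-space calculations for the averaged noise and averaged corruption, then Jensen's inequality | Equal actions have equal weights, so $\lambda rw_i^2\le\sigma^2$ |
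| Variance between switches | A determinant-ratio inequality for quadratic forms, then a limit in the dimension | Not needed |
| Largest variance after an epoch | The preceding step and the elliptical potential bound of Srinivas et al. (2010) | In each run of one action, length times initial variance is at most $a$ |

*Table 1: The two proofs of Theorem 3.*

One further difference concerns $\lambda$. The last step of the corruption bound in Appendix B of BLKS has $1/\lambda$ where their variance identity gives $1/\sqrt\lambda$, which matters when $\lambda>1$. Our proof covers their stated coefficient $\rho_h$ for every $\lambda>0$.

## 4 Conclusion

The regret bound of RGP-PE follows directly from its repeated plays. Repetition makes every regression weight small, and it turns the switching test into a scalar inequality that bounds both the number of actions and the remaining variance. The same argument saves a factor of $\sqrt{\gamma_T}$ in the corruption term once the intervals are narrowed. Like BLKS, we have assumed throughout that $C$ is known.

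---

# Supplementary Material (Appendix)

## A Preliminaries

We use two standard identities.

**Posterior variance.** For $A=(x_1,\dots,x_n)$,

$$\sigma_A^2(x)=\min_{w\in\mathbb R^n}\Big\{\big\|k(\cdot,x)-\textstyle\sum_i w_ik(\cdot,x_i)\big\|_k^2+\lambda\|w\|_2^2\Big\},\tag{2}$$

and $w_A(x)$ is the unique minimizer. Indeed, the objective is the strictly convex quadratic $k(x,x)-2w^\top k_A(x)+w^\top(K_A+\lambda I)w$.

In particular, the order of $A$ does not affect $\sigma_A$. Adding actions cannot increase $\sigma_A$, because their weights may be set to zero. Thus $\sigma_A\le\sigma_\emptyset\le1$.

**Determinant.** If $A^+$ is $A$ followed by $p$ copies of $x$, then

$$D_{A^+}=D_A\big(1+p\,\sigma_A^2(x)/\lambda\big).\tag{3}$$

Indeed, the Schur complement of $I+\lambda^{-1}K_A$ in $I+\lambda^{-1}K_{A^+}$ is $I_p+\lambda^{-1}\sigma_A^2(x)\mathbf 1\mathbf 1^\top$.

In particular, extending a list cannot decrease its determinant, so $D_A\le e^{2\gamma_T}$ whenever $|A|\le T$.

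## B Corrupted Confidence Bounds

**Proof of Lemma 2.** Let $w=w_A(x)$. If $x_i=x_j$, exchanging $w_i$ and $w_j$ leaves the objective in (2) unchanged, so $w_i=w_j$ by uniqueness.

This has two consequences. First, averaging the rewards of equal actions does not change their weighted sum, so $\widetilde\mu_A(x)-\mu_A(x)=\sum_iw_ic_i$. Second, (2) gives $\sigma_A^2(x)\ge\lambda\|w\|_2^2\ge\lambda rw_i^2$ for every $i$. Therefore

$$|\widetilde\mu_A(x)-\mu_A(x)|\le C\max_i|w_i|\le\frac{C}{\sqrt{\lambda r}}\,\sigma_A(x).\qquad\blacksquare$$

## C Auxiliary Result

Write $s_h=\max_{x\in\mathcal X_h}\sigma^{(h)}(x)$, computed from all $u_h$ prescribed plays.

**Lemma 5.** *If $\psi=\frac{\ln\eta}{2\gamma_T}\le1$ and $l_h\le T$, then*

$$u_h\le3l_h\qquad\text{and}\qquad s_h^2\le\frac{2a}{\psi l_h}.$$

**Proof.** Cut the list selected in Step 1 after each switch, obtaining $m$ nonempty *runs*. Run $j$ consists of $n_j$ copies of one action, which maximizes over $\mathcal X_h$ the variance given the earlier runs. Call this maximum variance $v_j\le1$.

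Every run except possibly the last multiplies the determinant by more than $\eta$. Hence $\eta^{m-1}\le e^{2\gamma_T}=\eta^{1/\psi}$, and

$$m\le1+1/\psi\le2/\psi.$$

Step 2 adds at most $\lceil\psi l_h\rceil-1\le\psi l_h$ plays to each of at most $m$ actions, so $u_h\le l_h+m\psi l_h\le3l_h$.

The first $n_j-1$ copies in run $j$ did not trigger a switch. By (3), this means $1+(n_j-1)v_j/\lambda\le\eta$, so $n_jv_j\le\lambda(\eta-1)+1=a$. The prescribed plays include all the runs, so $s_h^2\le v_j$ for every $j$. Consequently,

$$l_hs_h^2\le\sum_{j=1}^mn_jv_j\le am\le\frac{2a}{\psi}.\qquad\blacksquare$$

## D Regret Analysis

**Proof of Theorem 3.** Suppose first that $\psi\le\min\{1,1/\lambda\}$, and work on the event in Assumption 1. Let the epochs that are played be $0,\dots,H-1$. Each epoch $h\le H-2$ is completed, so $l_h\le u_h\le T$. For these epochs, $\lambda\psi\le1$ and $l_h\le u_h\le3l_h$ give

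$$\frac{C}{\sqrt{\lambda\psi l_h}}\le\rho_h\le\frac{2C}{\lambda\psi\sqrt{l_h}}.\tag{4}$$

By the left inequality and Lemma 2 with $r=\psi l_h$, we have $L_h\le f\le U_h$. Thus $U_h(x^*)\ge f(x^*)\ge\max_{\mathcal X_h}L_h$, and $x^*$ is never eliminated. Every $x\in\mathcal X_{h+1}$ therefore has $U_h(x)\ge L_h(x^*)$, which yields

$$f(x^*)-f(x)\le U_h(x^*)-L_h(x)\le(U_h-L_h)(x^*)+(U_h-L_h)(x)\le4(\beta_h+\rho_h)s_h.$$

Any epoch $h$ lasts at most $3l_h$ rounds, by Lemma 5 if $l_h\le T$ and trivially otherwise. So epoch $0$ costs at most $6\cdot2B$, and epoch $h+1$ costs at most $6l_h\cdot4(\beta_h+\rho_h)s_h$. Using the bound on $s_h$ in Lemma 5,

$$R_T\le12B+24\sqrt{\frac{2a}{\psi}}\;\sum_{h=0}^{H-2}(\beta_h+\rho_h)\sqrt{l_h}.\tag{5}$$

Every term of the sum has $l_h=2^{h+1}\le T$. Hence there are at most $\bar H$ terms, and $\sum_h\sqrt{l_h}\le\sqrt T/(1-2^{-1/2})\le4\sqrt T$. By the right inequality in (4), the sum in (5) is at most

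$$4\beta_{\bar H}\sqrt T+\frac{2C\log_2T}{\lambda\psi}.$$

Substituting $1/\psi=2\gamma_T/\ln\eta$ gives (1).

If instead $\psi>\min\{1,1/\lambda\}$, then $e^{2\gamma_T}<M$. Apply (3) to $T$ copies of a point with $k(x,x)=\kappa$ to get

$$T\kappa/\lambda\le e^{2\gamma_T}-1<M\min\{1,2\gamma_T\}.$$

Hence $T<\lambda M/\kappa$, and $R_T\le2BT\sqrt\kappa\le2B\sqrt{2\lambda MT\gamma_T}$. $\blacksquare$

**Proof of Corollary 4.** The bounded-horizon case is unchanged. In the other case, the derivation of (5) used only the left inequality in (4), which now holds with equality. Since $\rho_h\sqrt{l_h}=C/\sqrt{\lambda\psi}$, the contribution of the $\rho_h$ to (5) is at most

$$24\sqrt{\frac{2a}{\lambda}}\;\frac{C\log_2T}{\psi}=O(C\gamma_T\log T).\qquad\blacksquare$$
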